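# Distributed Storage on Arbitrary Power Networks: Guarantees That Match the Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanoria, Montanari, Tse and Zhang quantified how storage and transmission absorb renewable fluctuations on the line and on the square grid. We ask whether some other network can be worse than the line. Connectivity does not settle this, since under Kirchhoff's laws an added line can cause overloads. We consider DC power flow on any connected network with $N$ buses, arbitrary susceptances, line capacity $C$, and i.i.d. centered Gaussian net generation of variance $\sigma^2$. Without control, no line is overloaded with probability at least $\exp(-\pi^2N\sigma^2/8C^2)$, an exponent that long paths attain asymptotically. Without storage, the optimal cost is at most $\pi\sigma^2/4C+\sigma/2\sqrt N$, which for large $N$ is the order of the line. With storage $S$ per bus and $CS\ge8\pi\sigma^2$, a causal linear controller has cost
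$$O\big((C+S)\exp(-\sqrt{\pi CS/2\sigma^2}\,)+C/N\big).$$
This is the exponent known for the line, constant included. For fixed $C/S$ it is asymptotically the best possible on long rings for the standard cost estimate of linear schemes. The last guarantee also holds under an explicit rating of the lines whose total capacity is at most $1.22(N-1)C$. We do not identify the worst network for nonlinear control with storage.

## 1 Introduction

A grid can smooth renewable output by sharing it between buses or by holding it in batteries. Kanoria, Montanari, Tse and Zhang [1] introduced a model that combines the two mechanisms. They designed Linear-Quadratic (LQ) controllers for it and evaluated them on two lattices. The line performed worse than the square grid, which they traced to its lower connectivity. Actual networks depart from the line in two ways.

**Irregular.** Degrees and susceptances vary, and no Fourier basis is available. The chance of an overload is exponentially sensitive to the variance of the flow, so a controller has to keep every variance small, not only their average.

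**Meshed.** Power cannot be routed, so an operator cannot fall back on a spanning tree. For example, let $d$ generators each feed one load through a weak line that runs at capacity $C$. Tie the generators to one hub, the loads to another, and the hubs to each other, all with very stiff lines. Nearly the whole power $dC$ now crosses a single line. This is a form of Braess's paradox [2].

It is therefore unclear whether the line is the worst network, or whether a badly meshed one loses the exponential benefit of storage altogether. We show that the guarantees below, previously available for the line, hold everywhere.

Storage on general networks has been studied through online algorithms and marginal values [3, 4]. Overload probabilities have been bounded in terms of the flow variances of a given network [5]. The work closest in spirit is that of Schild, Rao and Srivastava [6], who show that electrical flows are localized on every graph. We know of no earlier bound for the model of [1] that is uniform over topologies and susceptances.

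Our proofs borrow several ideas. Kirchhoff's formula writes electrical flows as averages over spanning trees [7]. Martingales that reveal such a tree edge by edge appear in [8], and Jensen's inequality along rank-one directions is standard in the calculus of variations [9]. The convexity of reciprocal Gaussian measures comes from [10, 11, 12]. Our choice of weights follows Lewis [13] and the dual description of the factorization norm $\gamma_2$ [14].

The contributions are:

- a comparison principle and a determinant inequality valid on every electrical network;
- an LQ design that achieves the variance trade-off of the line, with the same leading constant, at every battery and every line;
- a rule for rating the lines under which this trade-off needs at most 22% more total capacity than the line;
- bounds on the overload probability and on the cost without storage, with converses showing that the line is extremal in the senses made precise in Section 6.

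Sections 2 and 4 together give the conclusions without the proofs.

## 2 Model and Problem Formulation

We use the model of [1] on a finite connected graph $(V,E)$ with $N\ge2$ buses. Each line $e$ has a fixed orientation and a susceptance $b_e>0$. The net generations $Z_i(t)\sim\mathsf N(\mu_i,\sigma^2)$ are independent over buses and time slots. Unless stated otherwise, $\mu_i=0$.

Bus $i$ stores $\mathcal B_i(t)\in[0,S]$. After seeing $Z(t)$ and the past, the controller chooses $\mathcal B(t+1)$ and a vector $\mathcal W(t)$. Negative entries of $\mathcal W$ are fast generation, and positive entries are dumped energy. The injection
$$Z(t)-\big(\mathcal B(t+1)-\mathcal B(t)\big)-\mathcal W(t)$$
must sum to zero. It determines flows $\mathcal F_{(i,j)}=b_{ij}(\phi_i-\phi_j)$ through conservation at each bus. With line capacities $C_e$, the cost is
$$\varepsilon_{\rm tot}=\limsup_{t\to\infty}\Big\{\frac1N\sum_i\mathbb E(\mathcal W_i(t))_-+\frac1{|E|}\sum_e\mathbb E(|\mathcal F_e(t)|-C_e)_+\Big\}.$$

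**Ratings.** We write $C_e=c_eC$ and consider two choices.

- The *uniform rating* is $c_e=1$. It is the default.
- The *leverage rating* is $c_e=\varrho\,p_e$, where $\varrho=2\exp(-1/2)<1.22$. Here $p_e\le1$ is $b_e$ times the effective resistance between the ends of $e$.

By Foster's identity $\sum_ep_e=N-1$, so the leverage rating installs total capacity $\varrho(N-1)C$.

**The flow matrix.** Fix a bus $r$ and join it to an auxiliary node $o$ by a line $e_0$. Put $E_+=E\cup\{e_0\}$, and rate $e_0$ by the same rule, with $p_{e_0}=1$. For $x\in\mathbb R^V$, let $\Pi x\in\mathbb R^{E_+}$ be the flow when $x$ is injected and the total is withdrawn at $o$. Then $(\Pi x)_{e_0}=\sum_ix_i$. On $E$, the vector $\Pi x$ is the flow of the balanced injection $x-(\sum_ix_i)\delta_r$. Flows determine injections, so $\Pi$ has rank $N$.

**Linear schemes.** A *linear scheme* consists of stationary processes $B,W,F$ with two properties. First, $B(t+1)$ and $W(t)-\mathbb EZ(t)$ are time-invariant linear functions of $(Z(s)-\mathbb EZ(s))_{s\le t}$. Second, $Z(t)-B(t+1)+B(t)-W(t)$ is balanced and has flow $F(t)$.

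As in [1], the scheme is implemented by clipping. Let $O(t)$ be the difference between $B(t)$ and its projection on $[-S/2,S/2]^V$, and set
$$\mathcal B(t)=S/2+B(t)-O(t),\qquad \mathcal W(t)=W(t)+O(t+1)-O(t).$$
This leaves the injection unchanged, and the initial state does not affect the limit. Since $\mathcal W_-\le W_-+O(t+1)_-+O(t)_+$,
$$\varepsilon_{\rm tot}\le\varepsilon_{\rm lin}:=\frac1N\sum_i\Big\{\mathbb E(W_i)_-+\mathbb E(|B_i|-S/2)_+\Big\}+\frac1{|E|}\sum_e\mathbb E(|F_e|-C_e)_+ .$$
This is the estimate by which [1] evaluates its LQ schemes.

## 3 Linear-Quadratic Design

### 3.1 Reduction to spanning trees

Let $T$ be a random spanning tree of the extended network, drawn with probability proportional to $\prod_{e\in T}b_e$. Let $\Pi_T$ be its flow matrix. For $e\in T$, row $e$ of $\Pi_T$ is, up to sign, the indicator of the buses that $e$ separates from $o$. The other rows vanish. We use the classical facts [7, Chapter 4]
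$$\Pi=\mathbb E\,\Pi_T,\qquad \mathbb P(e\in T)=p_e,\qquad \mathbb P(I\subseteq T)\le\prod_{e\in I}p_e. \tag{1}$$

Averaging good controllers for the individual trees does not work, because different trees choose different injections. We average measures of performance instead.

**Lemma 3.1.** *Let $f$ be a real function of $E_+\times V$ matrices that is convex along every line with a rank-one direction. Then $f(\Pi)\le\mathbb Ef(\Pi_T)$.*

*Proof.* Suppose two susceptance vectors differ only on a line $e$. If an injection produces no flow on $e$ in the first network, the same phases solve both networks. The two flow matrices therefore agree on a subspace of codimension at most one, and their difference has rank at most one.

Next consider an event $\{T\supseteq I_1,\ T\cap I_0=\emptyset\}$ of positive probability. Multiply the susceptances in $I_1$ by $\lambda$ and those in $I_0$ by $1/\lambda$. As $\lambda\to\infty$, the law of $T$ converges to its conditional law given the event. By (1), the flow matrix converges to the conditional expectation of $\Pi_T$.

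Now reveal, one line at a time, whether it belongs to $T$. The conditional expectations of $\Pi_T$ form a martingale from $\Pi$ to $\Pi_T$, and each step has at most two outcomes. When there are two, they are limits of flow matrices whose susceptances differ on one line. Their difference thus has rank at most one. Apply convexity at each step. ∎

### 3.2 A determinant bound

Given nonnegative weights $w$ on $E_+$ and $m$ on $V$, with totals $|w|$ and $|m|$, define
$$A_{ei}=\sqrt{w_e}\;\frac{\Pi_{ei}}{c_e}\,\sqrt{m_i}.$$

**Lemma 3.2.** *On every network and under either rating,*
$$\log\det(\mathbf I+A^\top A)\le\sqrt{|w|\,|m|}.$$

*Proof.* By the Cauchy–Binet formula,
$$\det(\mathbf I+A^\top A)=\sum_{|I|=|J|}(\det A_{IJ})^2,$$
where $I$ and $J$ range over sets of rows and columns. Every minor is affine along rank-one directions.

*Uniform rating.* The sum is convex along rank-one directions. By Lemma 3.1 it suffices to treat trees, which is done in Lemma A.1.

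*Leverage rating.* Lemma 3.1, applied to a minor and to its negative, gives $\det\Pi_{IJ}=\mathbb E\det(\Pi_T)_{IJ}$. Write $m_J=\prod_{i\in J}m_i$, and define $w_I$ and $p_I$ likewise. Fix $I$ with $|I|=d\ge1$.

If $I\not\subseteq T$, all the minors $\det(\Pi_T)_{IJ}$ vanish. If $I\subseteq T$, the rows indexed by $I$ are signed indicators of subtrees, any two of which are nested or disjoint. Row operations of determinant $\pm1$ turn them into indicators of disjoint sets $V_e$, $e\in I$. Hence
$$\sum_Jm_J\big(\det(\Pi_T)_{IJ}\big)^2=\prod_{e\in I}\sum_{i\in V_e}m_i\le(|m|/d)^d .$$
The triangle inequality in $\ell_2$, together with (1), now gives
$$\sum_Jm_J(\det\Pi_{IJ})^2\le\mathbb P(I\subseteq T)^2(|m|/d)^d\le p_I^2(|m|/d)^d.$$

Put $x=\sqrt{|w||m|}$. Since $\sum_{|I|=d}w_I\le|w|^d/d!$,
$$\det(\mathbf I+A^\top A)\le1+\sum_{d\ge1}\frac{x^{2d}}{d!\,(\varrho^2d)^d}.$$
Finally,
$$\log\frac{(2d)!}{d!}\le\log2+\int_d^{2d}\log u\,du=\log2+d\log(\varrho^2d).$$
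So the determinant is at most $1+2\sum_{d\ge1}x^{2d}/(2d)!=2\cosh x-1\le\exp(x)$. ∎

### 3.3 The controller

We write $\operatorname{sd}$ for standard deviation.

**Theorem 1.** *Consider any network, under either rating. Let $1\le\ell\le N$, and let $\sigma_B,\sigma_F>0$ satisfy*
$$\sigma_B\sigma_F=\sigma^2\Big(\frac{\log\ell}{2\pi}+1\Big).$$
*Then there is a linear scheme with*
$$\operatorname{sd}(B_i)\le\sigma_B\ \ \forall i,\qquad \operatorname{sd}(F_e)\le c_e\sigma_F\ \ \forall e,\qquad \frac1N\sum_i\operatorname{sd}(W_i)\le\frac{2\sigma_F}{\ell}.$$

*Proof.* Nonzero means are simply added to $W$, so assume $\mu_i=0$. Put
$$k=N/\ell,\qquad \Lambda=\pi^{-1}\log\ell+2,\qquad \beta=\sigma_F/\sigma_B.$$
Then $\sigma_B^2=\sigma^2\Lambda/(2\beta)$ and $\sigma_F^2=\sigma^2\beta\Lambda/2$.

For strictly positive weights with $|w|=|m|=1$, let $A=\sum_{j=1}^Ns_ju_jv_j^\top$ be a singular value decomposition. All $s_j$ are positive. Define
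$$\psi_j=(1+k^2s_j^2)^{-1/2},\qquad \varphi_j=s_j\psi_j,\qquad \Psi(w,m)=\frac1k\sum_j\operatorname{arsinh}(ks_j).$$
Concavity of arsinh gives $\sum_j\varphi_j\le\Psi$.

*Step 1: a bound on $\Psi$.* Let $L(\tau)=\sum_j\log(1+\tau^2s_j^2)$. Lemma 3.2, with weights $\tau^2w$ and $m$, gives $L(\tau)\le\tau$. For $\tau\ge N$, comparing each term with its value at $\tau=N$ gives $L(\tau)\le N+2N\log(\tau/N)$.

Differentiation in $x$ verifies the identity $\operatorname{arsinh}x=\pi^{-1}\int_0^{\pi/2}\log(1+x^2/\sin^2\theta)\,d\theta$. Let $\sin\theta_0=1/\ell$, and note that $\sin\theta_0/\sin\theta\le\theta_0/\theta$ for $\theta\le\theta_0$. Then
$$\Psi=\frac1{\pi k}\int_0^{\pi/2}L\Big(\frac k{\sin\theta}\Big)d\theta\le\frac1\pi\int_{\theta_0}^{\pi/2}\frac{d\theta}{\sin\theta}+\frac\ell\pi\int_0^{\theta_0}\Big(1+2\log\frac{\theta_0}\theta\Big)d\theta .$$
The first term is at most $\pi^{-1}\log(2\ell)$. The second equals $3\ell\theta_0/\pi\le3/2$. Hence $\Psi\le\Lambda-1/4$.

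*Step 2: choice of weights.* Let $\delta=1/(8|E_+|)$. Over normalized positive weights, maximize
$$\Psi+\delta\sum_e\log w_e+\delta\sum_i\log m_i .$$
The maximum is attained in the interior. There $\Psi$ is smooth, with $d\Psi=\sum_j\psi_j\,u_j^\top(dA)v_j$. The Lagrange condition for $w_e$ reads
$$\tfrac12\sum_j\varphi_ju_j(e)^2+\delta=\lambda w_e.$$
Summing over $e$ gives $\lambda=\frac12\sum_j\varphi_j+\frac18\le\Lambda/2$. The same argument applies to $m$, because $N\le|E_+|$. Thus, for all $e$ and $i$,
$$\sum_j\varphi_ju_j(e)^2\le\Lambda w_e,\qquad \sum_j\varphi_jv_j(i)^2\le\Lambda m_i. \tag{2}$$

*Step 3: the scheme.* Set
$$M=\operatorname{diag}(m),\quad \Phi=\sum_j\varphi_jv_jv_j^\top,\quad \Gamma=\sum_j\psi_jv_jv_j^\top,\quad K=\beta M^{1/2}\Phi^{-1}M^{1/2}.$$
The matrix $K$ is symmetric and positive definite. Define
$$B(t+1)=(\mathbf I+K)^{-1}\big(B(t)+Z(t)\big),\qquad y(t)=KB(t+1),$$
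$$x(t)=M^{1/2}\Gamma M^{-1/2}y(t),\qquad W(t)=y(t)-x(t)+\Big(\sum_ix_i(t)\Big)\delta_r .$$
Since $y(t)=Z(t)-B(t+1)+B(t)$, the injection is $x-(\sum_ix_i)\delta_r$. It is balanced, and $F=\Pi x$ on $E$.

*Step 4: variances.* In steady state,
$$\operatorname{Cov}B=\sigma^2(2K+K^2)^{-1}\preceq\tfrac{\sigma^2}2K^{-1}.$$
By (2), $\operatorname{Var}B_i\le\sigma^2\Phi_{ii}/(2\beta m_i)\le\sigma_B^2$.

The vector $\eta=M^{-1/2}y$ satisfies $\operatorname{Cov}\eta\preceq\frac{\sigma^2\beta}2\Phi^{-1}$. Moreover $\sqrt{w_e}\,(\Pi x)_e/c_e=(A\Gamma\eta)_e$, and
$$A\Gamma\Phi^{-1}\Gamma A^\top=\sum_j\varphi_ju_ju_j^\top.$$
By (2), $\operatorname{sd}((\Pi x)_e)\le c_e\sigma_F$ for every $e\in E_+$.

Finally, $y-x=M^{1/2}(\mathbf I-\Gamma)\eta$. Because $k\varphi_j=(1-\psi_j^2)^{1/2}\ge1-\psi_j$,
$$\sum_j\frac{(1-\psi_j)^2}{\varphi_j}\le k\sum_j(1-\psi_j)\le k\sum_j\log\frac1{\psi_j}=\frac k2L(k)\le\frac{k^2}2 .$$
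Cauchy–Schwarz, with $|m|=1$ and $\Lambda\ge2$, yields
$$\sum_i\operatorname{sd}(y_i-x_i)\le\sigma\sqrt\beta\,k/2\le k\sigma_F/2.$$
The extra term at bus $r$ is $(\Pi x)_{e_0}$, whose standard deviation is at most $1.22\sigma_F\le1.22k\sigma_F$. Adding the two contributions gives the last claim. ∎

With uniform weights on the infinite line, the formula for $K$ becomes a multiple of $(\ell^{-2}-\Delta)^{1/2}$, where $\Delta$ is the graph Laplacian. This is the filter found in [1]. On a general network the weights take over the role of symmetry.

## 4 Arbitrary Networks: Overview of Results

Throughout the rest of the paper,
$$n=\sqrt{\pi CS/2\sigma^2}.$$

| Setting | Line, asymptotically | Every connected network |
|---|---|---|
| No control, probability of no overload | $\exp\{-(1+o(1))\frac{\pi^2N\sigma^2}{8C^2}\}$ | $\ge\exp\{-\frac{\pi^2N\sigma^2}{8C^2}\}$ |
| No storage, optimal cost | $\Theta(\sigma^2/C)$ | $\le\frac{\pi\sigma^2}{4C}+\frac\sigma{2\sqrt N}$ |
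| Storage, best $\varepsilon_{\rm lin}$ | $\sigma\exp\{-(1+o(1))n\}$ | $\le160(C+S)\exp(-n)+\frac CN$ |

*Table 1: Results without over-provisioning, under the uniform rating. The last bound assumes $n\ge2\pi$ and also holds under the leverage rating. Section 6 specifies the regimes of the middle column.*

The storage result has a simple explanation. Lemma 3.2 forces $s_j=O(1/j)$ for all normalized weights, and the line has exactly this decay. A mode with singular value $s$ contributes about $\sigma^2s/2$ to the product $\sigma_B\sigma_F$. Leaving the top $N/\ell$ modes to fast generation costs order $1/\ell$ per bus, and the remaining singular values sum to $O(\log\ell)$. The exponent $n$ comes from balancing $1/\ell$ against the Gaussian tails.

The leverage rating shows that the guarantee does not depend on a meshed network having more lines. The capacity of a single path through the buses, increased by 22% and divided in proportion to the $p_e$, is already enough.

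## 5 Performance on Arbitrary Networks

### 5.1 No storage

We first let bus $r$ absorb the total imbalance and apply no other control.

**Theorem 2.** *On every network and for every $C>0$,*
$$\mathbb P\big(\|\Pi Z(t)\|_\infty\le C\big)\ge\exp\Big(-\frac{\pi^2N\sigma^2}{8C^2}\Big).$$

*Proof.* Let $f(X)=1/\mathbb P(\|XZ\|_\infty\le C)$. We check that $f$ is convex along rank-one directions. This is a case of [12, Theorem 3.5], and we recall the argument.

Ball's theorem [10] states that if $h$ is even and log-concave on $\mathbb R^2$, with finite positive integral, then $z\mapsto(\int_0^\infty h(qz)\,dq)^{-1}$ is a norm. Take $a\ne0$ and a unit vector $\theta$, and let $g$ be the density of $Z$. Define
$$h(q,s)=\int_{\theta^\perp}\mathbf 1\big\{\|X(y+q\theta)+sa\|_\infty\le C\big\}\,g(y+q\theta)\,dy .$$
This function is even, has finite positive integral, and is log-concave by Prékopa's theorem. Furthermore,
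$$f(X+\tau a\theta^\top)^{-1}=2\int_0^\infty h(q,\tau q)\,dq .$$
Hence $\tau\mapsto f(X+\tau a\theta^\top)$ is convex.

Lemma 3.1 gives $f(\Pi)\le\mathbb Ef(\Pi_T)$, and Lemma A.2 bounds each $f(\Pi_T)$. ∎

The probability in Theorem 2 can be exponentially small in $N$. Its exponent nevertheless controls the average correction that the controller has to make.

**Theorem 3.** *On every network with $S=0$, there is a memoryless controller that never overloads a line and achieves*
$$\varepsilon_{\rm tot}\le\frac{\pi\sigma^2}{4C}+\frac\sigma{2\sqrt N}.$$

*Proof.* Let $U=\{x:\|\Pi x\|_\infty\le C\}$, and let $x(Z)$ be the Euclidean projection of $Z$ on $U$. Choose
$$\mathcal W=Z-x+\Big(\sum_ix_i\Big)\delta_r.$$
The resulting injection is balanced and overloads no line.

Talagrand's transportation inequality [15] states that $W_2(\nu,\gamma)^2\le2\sigma^2D(\nu\|\gamma)$ for $\gamma=\mathsf N(0,\sigma^2\mathbf I)$, where $W_2$ is the quadratic Wasserstein distance and $D$ is relative entropy. Apply it to $\nu=\gamma(\cdot\mid U)$. With Theorem 2,
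$$\mathbb E\|Z-x\|_2^2\le2\sigma^2\log\frac1{\gamma(U)}\le\frac{\pi^2N\sigma^4}{4C^2}.$$
Therefore $\mathbb E\|Z-x\|_1\le\pi N\sigma^2/(2C)$.

The map $Z\mapsto x(Z)$ is odd and 1-Lipschitz. The Gaussian Poincaré inequality thus gives $\mathbb E|\sum_ix_i|\le\sigma\sqrt N$. Since $\mathcal W$ is odd in $Z$, the cost equals $\mathbb E\|\mathcal W\|_1/(2N)$, and the bound follows. ∎

### 5.2 With storage

**Theorem 4.** *Consider any network, under either rating.*

*(a) If $\mu_i=0$ and $n\ge2\pi$, some linear scheme achieves*
$$\varepsilon_{\rm tot}\le\varepsilon_{\rm lin}\le160(C+S)\exp(-n)+C/N .$$

*(b) Let $2C/N\le\mu\le2C$, and suppose that*
$$n_\mu:=\frac{\pi CS}{2\sigma^2(\log(2C/\mu)+2\pi)}\ge1.$$
*There are over-provisioning levels $\mu_i\ge0$ with average $\mu$ for which some linear scheme achieves*
$$\varepsilon_{\rm tot}\le\varepsilon_{\rm lin}\le4(C+S)\exp(-n_\mu).$$
*If the susceptance-preserving symmetries of the network act transitively on the buses, one may take $\mu_i=\mu$.*

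*Proof.* A centered Gaussian $X$ with $\operatorname{sd}(X)\le s$ satisfies, for $a\ge0$,
$$\mathbb E(X-a)_+\le\int_a^\infty\exp(-u^2/2s^2)\,du\le\sqrt{\pi/2}\;s\exp(-a^2/2s^2). \tag{3}$$
Apply Theorem 1 with $\sigma_B/\sigma_F=S/(2C)$. Then
$$\zeta:=\frac{C^2}{2\sigma_F^2}=\frac{(S/2)^2}{2\sigma_B^2}=\frac{n^2}{\log\ell+2\pi}.$$
If $\zeta\ge1$, then by (3) the battery and line terms of $\varepsilon_{\rm lin}$ add up to at most
$$\sqrt{2\pi}\,(\sigma_B+1.22\sigma_F)\exp(-\zeta)\le(2.2C+S)\exp(-\zeta). \tag{4}$$

(a) Take $\ell=\min\{N,\exp(n-2\pi)\}$. Then $\zeta\ge n\ge2\pi$, so $\sigma_F\le C/\sqrt{4\pi}$. Since $\mathbb E(W_i)_-\le\operatorname{sd}(W_i)/2$, the remaining term of $\varepsilon_{\rm lin}$ is at most
$$\sigma_F/\ell\le C/N+152\,C\exp(-n).$$
Add this to (4).

(b) Take $\ell=2C/\mu$, so that $\zeta=n_\mu$. The numbers $\operatorname{sd}(W_i)\,C/\sigma_F$ have average at most $\mu$. Choose each $\mu_i$ at least as large as the corresponding number, with average exactly $\mu$. By (3), the average of $\mathbb E(W_i)_-$ is at most
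$$\sqrt{2\pi}\,\sigma_F\exp(-\zeta)\le1.8\,C\exp(-\zeta).$$
Add this to (4).

In the transitive case, first average the scheme over the symmetry group. Standard deviations are convex, so the bounds of Theorem 1 persist. All the $\operatorname{sd}(W_i)$ become equal, and $\mu_i=\mu$ is then admissible. ∎

To leading order, these are the two exponents of [1, Theorem 5].

Gaussianity entered this proof only through tail and variance bounds for linear functions of $Z$. Theorem 4 therefore also holds if the variables $Z_i(t)-\mu_i$ are i.i.d., centered and sub-Gaussian with tail parameter $\sigma^2$.

## 6 Performance Limits

### 6.1 No storage

On a path with $r$ at one end, the flows $\Pi Z$ are the partial sums of a Gaussian random walk. By Mogul'skii's theorem [16], these stay in $[-C,C]$ with probability
$$\exp\{-(1+o(1))\pi^2N\sigma^2/8C^2\}$$
as $C/\sigma\to\infty$ and $N\sigma^2/C^2\to\infty$. The constant in Theorem 2 is therefore sharp.

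For Theorem 3 we repeat the cutset argument of [1, Theorem 7]. Let $C\ge\sigma$, take a ring with $N>2C^2/\sigma^2$ buses, and put $d=\lceil C^2/\sigma^2\rceil$. Consider a segment of $d$ buses. Its fast generation, plus the overloads of its two boundary lines, is at least $(-\sum_iZ_i-2C)_+$, where the sum runs over the segment. The mean of this quantity is at least a constant times $C$.

Averaging over segments shows that every controller has $\varepsilon_{\rm tot}=\Omega(\sigma^2/C)$. In this range of parameters, the optimal cost of the worst network is thus $\Theta(\sigma^2/C)$.

### 6.2 With storage

**Theorem 5.** *Fix $C/S$ and let $n\to\infty$. On a ring with $N\ge\exp(n)$ buses, equal susceptances, the uniform rating and $\mu_i=0$, every linear scheme has*
$$\varepsilon_{\rm lin}\ge\sigma\exp\{-(1+o(1))n\}.$$
*Consequently, the supremum of the best $\varepsilon_{\rm lin}$ over all networks with at least $\exp(n)$ buses is $\sigma\exp\{-(1+o(1))n\}$.*

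*Proof.* By scaling, take $\sigma=1$. Then $C$ and $S$ are of order $n$. Suppose that $\varepsilon_{\rm lin}\le\exp(-(1+\delta)n)$ along a sequence, for some fixed $\delta>0$.

The quantity $\varepsilon_{\rm lin}$ is convex in the scheme, so we may average over rotations of the ring. All buses and lines then have common standard deviations, which we denote in this proof by $\sigma_B,\sigma_F,\sigma_W$. We have
$$\sigma_W\le\sqrt{2\pi}\exp(-(1+\delta)n).$$
The probabilities $\mathbb P(|F_e|\ge C+1)$ and $\mathbb P(|B_i|\ge S/2+1)$ are at most $\varepsilon_{\rm lin}$. Gaussian tail asymptotics then give $\sigma_B^2,\sigma_F^2=O(n)$ and
$$2\sigma_B\sigma_F\le\frac{CS}{2(1+\delta-o(1))n}=\frac n{\pi(1+\delta-o(1))}. \tag{5}$$

Apply the unitary Fourier transform on the ring, with frequencies $\theta\in(-\pi,\pi]$. Let $b_\theta,f_\theta,w_\theta$ be the $L^2$ norms of the coefficients of $B,F,W$. Energy balance reads
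$$B(t)+Z(t)=B(t+1)+W(t)+\operatorname{div}F(t).$$
Here $Z(t)$ is independent of $B(t)$, and the divergence has a multiplier of modulus at most $|\theta|$. By stationarity, $b_\theta^2+1\le(b_\theta+|\theta|f_\theta+w_\theta)^2$. Hence
$$1\le2|\theta|b_\theta f_\theta+2b_\theta w_\theta+2\theta^2f_\theta^2+2w_\theta^2 .$$
Divide by $N|\theta|$ and sum over $\exp(-n)\le|\theta|\le1/n$. Since $N\ge\exp(n)$, Parseval's identity and Cauchy–Schwarz give
$$\frac{n-\log n}\pi-O(1)\le2\sigma_B\sigma_F+2\exp(n)(\sigma_B\sigma_W+\sigma_W^2)+\frac{2\sigma_F^2}n .$$
The last two terms are $O(1)$, so this contradicts (5). The final statement follows by combining the lower bound with Theorem 4(a). ∎

Theorem 5 concerns the estimate $\varepsilon_{\rm lin}$, and it is not a converse for all controllers. The converse of that kind in [1] assumes a conjecture: that the largest Gaussian sum over subsets of an $l\times l$ box with boundary at most $4l$ is of order $l\log l$. This is incompatible with the Leighton–Shor upper bound of order $l(\log l)^{3/4}$; see [17] and [18, Proposition 2.2].

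Nonlinear schemes may therefore beat the exponent $n$. Theorem 4 bounds the optimal cost of every network from above, but we do not determine whether the line remains the worst case for nonlinear control with storage.

## Appendix A. Two Lemmas on Trees

Root a spanning tree $T$ at $o$, whose only child is $r$. For a bus $i$, let $e(i)$ be the line to its parent. For $x\in\mathbb R^V$, let $X_i$ be the sum of $x$ over the subtree of $i$. The flow on $e(i)$ is $\pm X_i$.

**Lemma A.1.** *If $A=\operatorname{diag}(w)^{1/2}\,\Pi_T\operatorname{diag}(m)^{1/2}$, then $\log\det(\mathbf I+A^\top A)\le\sqrt{|w||m|}$.*

*Proof.* Let the $x_i\sim\mathsf N(0,m_i)$ be independent. Then
$$\det(\mathbf I+A^\top A)^{-1/2}=\mathbb E\exp\Big(-\frac12\sum_iw_{e(i)}X_i^2\Big).$$
Let $\nu_i$ be the law of $X_i$, weighted by those factors of this exponential that belong to the subtree of $i$. To obtain $\nu_i$, convolve $\mathsf N(0,m_i)$ with the measures of the children of $i$, and then multiply by $\exp(-w_{e(i)}z^2/2)$.

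Each measure that arises has the form $D^{-1/2}\mathsf N(0,q)$. We track the quantity $H=\log D+q/2$. It equals $m_i/2$ for $\mathsf N(0,m_i)$, and it is additive under convolution.

Multiplication by $\exp(-az^2/2)$ sends $(D,q)$ to $(D(1+aq),\,q/(1+aq))$. This increases $H$ by
$$\log(1+aq)-\frac{aq^2}{2(1+aq)}\le\frac{aq}{\sqrt{1+aq}}-\frac{aq^2}{2(1+aq)}\le\frac a2 .$$
At $r$, the number $D$ is the determinant. Its logarithm is therefore at most $(|w|+|m|)/2$. Replacing $(w,m)$ by $(\lambda w,m/\lambda)$ leaves $A$ unchanged, and optimizing over $\lambda$ completes the proof. ∎

**Lemma A.2.** *If the $x_i\sim\mathsf N(0,\sigma^2)$ are independent, then*
$$\mathbb P\big(\max_i|X_i|\le C\big)\ge\exp(-\pi^2N\sigma^2/8C^2).$$

*Proof.* Put $\theta=\pi/(2C)$. For a symmetric finite measure $\nu$, define
$$\chi(\nu)=\int_{[-C,C]}\cos(\theta z)\,\nu(dz).$$
This functional is monotone in $\nu$ and is at most the mass of $\nu$.

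Suppose $\nu$ and $\nu'$ are symmetric and supported on $[-C,C]$. Since $\cos(\theta z)\le0$ for $C\le|z|\le2C$,
$$\chi(\nu*\nu')\ge\int\cos(\theta z)\,(\nu*\nu')(dz)=\chi(\nu)\chi(\nu').$$
By monotonicity and restriction to $[-C,C]$, the inequality $\chi(\nu*\nu')\ge\chi(\nu)\chi(\nu')$ extends to all symmetric finite measures.

For a standard Brownian motion $\xi$, the process $\exp(\theta^2t/2)\cos(\theta\xi_t)$ is a martingale that vanishes when $\xi$ first hits $\pm C$. Stopping it at that time, or at time $\sigma^2$ if earlier, gives
$$\chi(\mathsf N(0,\sigma^2))\ge\exp(-\theta^2\sigma^2/2).$$

Let $\nu_i$ be the law of $X_i$ on the event that $|X_j|\le C$ throughout the subtree of $i$. It is the restriction to $[-C,C]$ of the convolution of $\mathsf N(0,\sigma^2)$ with the measures of the children of $i$. Induction from the leaves gives $\chi(\nu_r)\ge\exp(-N\theta^2\sigma^2/2)$. The mass of $\nu_r$ is the probability in question. ∎
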